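# Counting the Attractive Fixed Points of Fuzzy c-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Höppner and Klawonn gave a test, stated in terms of the memberships alone, which certifies that a fixed point of fuzzy c-means (FCM) is attractive. We ask how many fixed points of one data set can pass this test and, more generally, how many can attract at a rate $\alpha<1$. For $n$ data, $c$ clusters and any fixed fuzzifier, both maxima have the exact order $(\log n)^{c-1}$. The upper bound holds for every data set, with a constant that does not depend on the dimension, and its order is attained on the real line. If each cluster must carry a fixed share of the data, the bound does not depend on $n$ either. Hard c-means, in comparison, can have $c^{n-c}$ such fixed points. As a step in the proof we obtain an explicit, data-independent zone of membership matrices on which an attractive fixed point is optimal.

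**Keywords:** fuzzy c-means, attractive fixed point, number of local minima, high-dimensional data, covering number

## 1 Introduction

Given data $x_1,\dots,x_n\in\mathbb R^D$ (repetitions are allowed), a number $c\ge2$ and a fuzzifier $m>1$, the fuzzy c-means algorithm [3] searches for prototypes $\mathbf p=(p_1,\dots,p_c)$ and memberships $U=[u_{s,j}]$ that minimize

$$J(\mathbf p,U)=\sum_{j=1}^n\sum_{s=1}^c u_{s,j}^m\|x_j-p_s\|^2 \tag{1}$$

subject to

$$u_{s,j}\ge0,\qquad \sum_{s=1}^c u_{s,j}=1 . \tag{2}$$

It optimizes $U$ and $\mathbf p$ in turn. The outcome depends on the initialization, so users restart the algorithm and compare the results. How many different stable results can there be?

The convergence theory of FCM treats one trajectory or one fixed point at a time. It covers descent and convergence [3, 6], and tests for local optimality based on the Hessian [8, 10]. Höppner and Klawonn [7] showed that attractive fixed points are not saddle points, and they derived a sufficient condition for attractiveness that involves only the memberships. They also noticed that their condition resembles a validity measure and that, in an example, it holds for only one value of $c$. This suggests that few fixed points can satisfy it, and it is the origin of our question.

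Whether fuzziness removes local minima has been discussed by Klawonn [11] and by Jayaram and Klawonn [9]. Torra [15] has studied the distribution of the objective values of FCM. For hard c-means (HCM), it was recently proved that almost every partition of noisy high-dimensional data is a fixed point [14]. For FCM we know of no earlier bound on the number of attractive fixed points that is sublinear in $n$ and valid in all dimensions.

We show that the largest possible number of fixed points with rate at most $\alpha<1$ is

$$\Theta\big((\log n)^{c-1}\big),$$

with constants depending only on $c$, $m$ and $\alpha$. The data need not be separated, balanced, bounded or in general position.

Section 2 recalls the fixed point iteration and relates its rate to the test of [7]. Section 3 shows that attractive fixed points are isolated in terms of their memberships, and section 4 shows that prototypes generate few essentially different clusters. Section 5 combines these facts and gives the matching lower bound. Section 6 concludes. All proofs are in the appendices.

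## 2 The Rate of a Fixed Point

Put $q=m/(m-1)$ and $d_{s,j}=\|x_j-p_s\|^2$. For given prototypes the optimal memberships are

$$u_{s,j}=\Big(\frac{G_j}{d_{s,j}}\Big)^{\frac1{m-1}},\qquad G_j=\Big(\sum_{t=1}^c d_{t,j}^{-\frac1{m-1}}\Big)^{1-m}.$$

If $x_j$ coincides with one or more prototypes, we set $G_j=0$ and divide its membership equally among them. Unlike [7], we add no small constant to the distances. We write $J(\mathbf p)=\sum_jG_j$ for the resulting value of (1).

Cluster $s$ has *weights* $w_{s,j}=u_{s,j}^m$, *size* $W_s=\sum_jw_{s,j}$ and *profile* $\nu_s=w_s/W_s\in\mathbb R^n$. Wherever all sizes are positive, one FCM step is the map

$$\Phi(\mathbf p)_s=\sum_{j=1}^n\nu_{s,j}\,x_j .$$

Let $\delta_j=\min_t\|x_j-p_t\|$. The definitions give

$$c^{1-m}\delta_j^2\le G_j\le\delta_j^2,\qquad w_{s,j}d_{s,j}=u_{s,j}G_j, \tag{3}$$

$$c^{-m}\Big(\frac{\delta_j^2}{d_{s,j}}\Big)^q\le w_{s,j}=\Big(\frac{G_j}{d_{s,j}}\Big)^q\le\Big(\frac{\delta_j^2}{d_{s,j}}\Big)^q\quad\text{if } d_{s,j}>0. \tag{4}$$

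Moreover $w_{s,j}\ge c^{-m}$ whenever $p_s$ is a nearest prototype to $x_j$.

Let $\mathbf p$ be a fixed point of $\Phi$ and $\xi=(\xi_1,\dots,\xi_c)$ a displacement of the prototypes. For a datum with $G_j>0$, put $v_{s,j}=2\langle p_s-x_j,\xi_s\rangle/d_{s,j}$. Let $\mathrm{Var}_j$ denote the variance over $s$ with respect to the probabilities $u_{s,j}$. Define

$$Q(\xi)=\frac q2\sum_{j:\,G_j>0}G_j\mathrm{Var}_j(v),\qquad \|\xi\|_W^2=\sum_sW_s\|\xi_s\|^2,\qquad \rho(\mathbf p)=\max_{\xi\ne0}\frac{Q(\xi)}{\|\xi\|_W^2}.$$

We call $\mathbf p$ **$\alpha$-attractive** if $\rho(\mathbf p)\le\alpha$. The name is justified by the following form of the standard second-order computation (compare [7, 10]).

**Observation 1** *If no datum coincides with two prototypes of the fixed point $\mathbf p$, then $\Phi$ is differentiable at $\mathbf p$, and $\rho(\mathbf p)$ is the spectral radius of its Jacobian.*

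In particular, such a point is $\alpha$-attractive whenever $\Phi$ is a contraction with constant $\alpha$ near it, in any norm. In the exceptional case the Jacobian need not exist, but $\rho$ is still defined and all our results apply.

The test of [7, Corollary 1], stated there for $1<m<3$, is

$$\|a\|_2<1,\qquad\text{where}\quad a_s=\frac{2q}{W_s}\sum_{j=1}^n\big(u_{s,j}^{m-1}-u_{s,j}^{m+1}\big). \tag{5}$$

It turns out to leave a uniform margin.

**Observation 2** *Let $b_s=2q\sum_j\nu_{s,j}(1-u_{s,j})$. For every $m>1$ and every fixed point,*

$$\rho(\mathbf p)\le\max_{s\ne t}\,(b_s+b_t)\le\|a\|_2/\sqrt2 .$$

Thus every fixed point that passes (5) is $2^{-1/2}$-attractive.

## 3 A Zone of Optimality

No radius in prototype space can isolate the attractive fixed points of all data sets, because the clusters may live on arbitrary and very different scales. In terms of the weights there is such a radius.

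**Theorem 1** *Let $\mathbf p$ be an $\alpha$-attractive fixed point, $0<\alpha<1$, and put $\gamma=1-\alpha$. For all prototypes $\mathbf p'$ and all $U'$ satisfying (2), with $w'_{s,j}=(u'_{s,j})^m$,*

$$J(\mathbf p',U')-J(\mathbf p)\ \ge\ \sum_{s=1}^c\Big(\frac\gamma2\,W_s-\frac{9q}\gamma\,\|w'_s-w_s\|_1\Big)\|p'_s-p_s\|^2. \tag{6}$$

Hence any solution that improves on $\mathbf p$ must change the weights of some cluster by more than the fraction $\gamma^2/(18q)$ of its size. This fraction is independent of the data, of $n$, of $D$ and of $c$. The prototypes $\mathbf p'$ may be arbitrarily far from $\mathbf p$, and individual memberships may change completely.

## 4 Clusters Generated by Prototypes

In this section the prototypes are arbitrary and need not form a fixed point. Let $\omega=c^{-m}7^{-2q}$. We say that a cluster has *level* $0$ if $0<W_s<\omega$, and level $\ell\ge1$ if $2^{\ell-1}\omega\le W_s<2^\ell\omega$.

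**Theorem 2** *For every $\kappa\in(0,1)$ there is a number $N=N(c,m,\kappa)$ with the following property. For every data set and every $\ell\ge0$, the profiles of all clusters of level $\ell$, taken over all $\mathbf p$ and $s$, can be divided into at most $N$ classes of $\|\cdot\|_1$-diameter at most $\kappa$.*

The reason is the scale invariance of probabilistic memberships. A datum can have a small weight in cluster $s$ only if, seen from $p_s$, it lies close to another prototype. A cluster of size $W_s$ therefore forces all but $O(W_s)$ data into $c-1$ relatively small balls. From this we construct one vector of bounded total mass that dominates all profiles of a level. A random projection then removes the dimension.

The tools come from the theory of coresets. The dominating vector is a sensitivity bound in the sense of Langberg and Schulman [12]. Feldman and Schulman [5] proved a related bound, with a factor $\log n$, for clustering with weighted centres. Our recursive covering argument follows the one used for $k$-centre coresets [1], and the use of random projections to bound the capacity of a function class appears in [2]. Coresets for the FCM objective were constructed in [4]. They approximate the values of $J$, which does not by itself control its fixed points.

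## 5 The Number of Attractive Fixed Points

For $\theta\in[0,1]$, call a fixed point *$\theta$-balanced* if $W_s\ge\theta n$ for all $s$. Put $R=\min(n,1/\theta)$. The choice $\theta=0$ imposes no condition and gives $R=n$. Prototypes are labelled, so permutations are counted separately.

**Theorem 3** *Let $c\ge2$, $m>1$ and $0<\alpha<1$. There is a constant $C=C(c,m,\alpha)$ such that every set of $n$ data, in any dimension, has at most*

$$C\,(1+\log R)^{c-1}$$

*fixed points that are $\alpha$-attractive and $\theta$-balanced.*

The idea is to label a fixed point by the approximate sizes and profiles of its clusters. By Theorem 1, the label determines the fixed point. By Theorem 2, only the sizes contribute more than a constant to the number of labels. One cluster always has size comparable to $n$, which explains the exponent $c-1$. Clusters of size close to zero need a separate argument, because their sizes have no lower bound in terms of $n$.

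The order cannot be improved.

**Theorem 4** *Let $c\ge2$, $m>1$ and $0<\alpha<1$. There is a constant $C'=C'(c,m,\alpha)>1$ such that, whenever $R\ge C'$, some set of $n$ data on the real line has at least $(\log R)^{c-1}/C'$ fixed points that are $\theta$-balanced and satisfy $\|a\|_2\le\alpha$.*

The example consists of groups whose positions grow geometrically while their multiplicities decay geometrically. One prototype occupies the heaviest group, and the others may occupy any $c-1$ of the remaining groups.

Together with Observation 2, the two theorems answer the question about the test.

**Corollary 1** *For fixed $c$ and $m$, the largest number of fixed points of a set of $n$ data that satisfy (5) is $\Theta((\log n)^{c-1})$.*

Three simple examples show the role of the hypotheses.

**Observation 3** *Let $n>c$.*

*(a) On the vertices of a regular simplex, HCM has at least $c^{n-c}$ fixed points near which its iteration map is constant.*

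*(b) With the possibilistic memberships $(1+d_{s,j}/\eta_s)^{-1/(m-1)}$ of [7], where the $\eta_s>0$ are fixed, sufficiently separated data give at least $n^c$ fixed points with contraction constant at most $\alpha$.*

*(c) On the vertices of a regular $n$-gon, the FCM objective $J$ has at least $n$ global minima.*

By (c), Theorem 3 cannot be extended to all minima. It shows instead that a large number of minima forces slow convergence. For instance, the global minima of the $n$-gon come in orbits of $n$ points with equal rate, so this rate exceeds any given $\alpha<1$ when $n$ is large.

## 6 Conclusion

We have determined how many fixed points of FCM can attract at a given rate. The findings are these:

- The maximum has order $(\log n)^{c-1}$, uniformly in the dimension. The same order holds for the fixed points certified by the test of Höppner and Klawonn.
- The number of $\alpha$-attractive, $\theta$-balanced fixed points, for fixed $\theta>0$, is bounded independently of the data.
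- Each $\alpha$-attractive fixed point is optimal among all solutions whose weights lie within relative distance $(1-\alpha)^2/(18q)$ of its own.

The constant $C$ given by our proof is very large, and we have not tried to make it explicit. Its true growth as $\alpha\to1$ or $m\to1$ remains open.

## A Proofs

Primed quantities refer to $\mathbf p'=\mathbf p+\xi$, or to $U'$ in the case of Theorem 1.

**Proof of Observation 1:** Since $\mathbf p$ is fixed,

$$W'_s\big(\Phi(\mathbf p')_s-p_s\big)=\sum_j(w'_{s,j}-w_{s,j})(x_j-p_s),$$

and $W'_s\to W_s$ as $\xi\to0$. A datum lying on exactly one prototype $p_t$ contributes $0$ if $s=t$. By (4) it contributes $O(\|\xi\|^{2q})$ otherwise.

For the other data, the differential of $\log d_{s,j}$ is $v_{s,j}$, and that of $\log G_j$ is $\bar v_j=\sum_su_{s,j}v_{s,j}$. So the differential of $w_{s,j}$ is $q\,w_{s,j}(\bar v_j-v_{s,j})$, and $\Phi$ is differentiable at $\mathbf p$. Using (3), its Jacobian $\Phi_*$ satisfies

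$$\sum_sW_s\langle(\Phi_*\xi)_s,\zeta_s\rangle=\frac q2\sum_{j:\,G_j>0}G_j\,\mathrm{Cov}_j\big(v(\xi),v(\zeta)\big).$$

Thus $\Phi_*$ is self-adjoint and positive semidefinite with respect to $\|\cdot\|_W$, with quadratic form $Q$. ■

**Proof of Observation 2:** The inequality $1+u\ge2u$ gives $a_s\ge2b_s$, and the second claim follows.

For the first, we may assume that some $G_j>0$, since otherwise $Q=0$. Then all $b_s>0$. Let $B=\max_{s\ne t}(b_s+b_t)$. Dropping the index $j$, the Cauchy–Schwarz inequality gives $(v_s-v_t)^2\le B(v_s^2/b_s+v_t^2/b_t)$. Hence

$$\mathrm{Var}(v)=\sum_{s<t}u_su_t(v_s-v_t)^2\le B\sum_s\frac{u_s(1-u_s)v_s^2}{b_s}.$$

By (3), $Gu_sv_s^2\le4w_s\|\xi_s\|^2$. Summing over the data yields $Q(\xi)\le B\|\xi\|_W^2$. ■

**Proof of Theorem 1:** As $p_s$ is the mean of the data with weights $w_s$, we have $\sum_jw_{s,j}d'_{s,j}=\sum_jw_{s,j}d_{s,j}+W_s\|\xi_s\|^2$. Therefore

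$$J(\mathbf p',U')-J(\mathbf p)=\|\xi\|_W^2-\sum_jL_j,\qquad L_j=\sum_s(w_{s,j}-w'_{s,j})\,d'_{s,j}. \tag{7}$$

Let $\varepsilon=\gamma/(8q)$ and $\Gamma=(1+\varepsilon)^q(1-\varepsilon)^{-q-1}$. We claim that

$$L_j\le\Gamma\,\frac q2\,G_j\mathrm{Var}_j(v)+\Big(1+\frac1\varepsilon\Big)\sum_s|w_{s,j}-w'_{s,j}|\,\|\xi_s\|^2, \tag{8}$$

where the first term is omitted if $G_j=0$. In that case $w_{s,j}>0$ only when $x_j=p_s$, and then $d'_{s,j}=\|\xi_s\|^2$, so (8) holds.

Now let $G_j>0$ and drop the index $j$. Write $\mathrm E$ for the mean with probabilities $u_s$. Put $r_s=u'_s/u_s$ and $h_s=\|\xi_s\|^2/d_s$. Then $\mathrm Er=1$, $v_s^2\le4h_s$ and $d'_s=d_s(1+v_s+h_s)$.

Let $y_s$ be the point of $[1-\varepsilon,1+\varepsilon]$ nearest to $1+v_s$. This clipping is 1-Lipschitz, so $\mathrm{Var}(y)\le\mathrm{Var}(v)$. Also

$$|1+v_s-y_s|=(|v_s|-\varepsilon)_+\le \frac{v_s^2}{4\varepsilon}\le\frac{h_s}\varepsilon .$$

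By (3),

$$L=G\,\mathrm E[(1-r^m)(1+v+h)]\le G\,\mathrm E[(1-r^m)y]+\Big(1+\frac1\varepsilon\Big)G\,\mathrm E\big[|1-r^m|\,h\big].$$

The last term equals the last term of (8).

To bound the first term, put $\beta=1/(m-1)=q-1$ and $\bar y=\mathrm Ey$. Hölder's inequality and $\mathrm Er=1$ give $\mathrm E[r^my]\ge(\mathrm Ey^{-\beta})^{-1/\beta}$. Taylor's formula gives

$$0\le \mathrm Ey^{-\beta}-\bar y^{-\beta}\le\frac{\beta q}2(1-\varepsilon)^{-q-1}\mathrm{Var}(y).$$

The convex function $z\mapsto z^{-1/\beta}$ lies above its tangent at $\bar y^{-\beta}$. Consequently

$$\mathrm E[(1-r^m)y]\le\bar y-(\mathrm Ey^{-\beta})^{-1/\beta}\le\frac{\bar y^{\,q}}\beta\big(\mathrm Ey^{-\beta}-\bar y^{-\beta}\big)\le\Gamma\,\frac q2\,\mathrm{Var}(v).$$

This proves (8).

Since $\varepsilon\le1/8$, we have $\log\Gamma\le4q\varepsilon=\gamma/2$, and hence $\Gamma\alpha\le(1-\gamma)e^{\gamma/2}\le1-\gamma/2$. Also $1+1/\varepsilon\le9q/\gamma$. Now sum (8) over $j$, use $Q(\xi)\le\alpha\|\xi\|_W^2$, and insert the result in (7). ■

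Theorem 2 needs two lemmas. Balls are closed, and repeated data are treated as different elements.

**Lemma 1** *Let $k,M\ge0$ be integers. Any finite set $A$ of data can be split into an exceptional set of at most $3\,k!\,M$ data and at most $k!$ pieces, with the following property. Whenever at most $k$ balls cover all but at most $M$ data of $A$, each piece lies in one of these balls after its radius is tripled.*

**Proof of Lemma 1:** We use induction on $k$. If $|A|\le M$, declare all of $A$ exceptional. If $|A|>M$ and $k=0$, the condition is void, and we take $A$ as the only piece.

Otherwise let $r$ be the least radius for which $k$ balls of radius $r$ cover all but at most $M$ data of $A$. Declare the uncovered data exceptional. Split the rest into sets $A_1,\dots,A_k$ of diameter at most $2r$, and apply the induction hypothesis with $k-1$ to each of them. This gives at most $k!$ pieces. It gives at most $e_kM$ exceptional data, where $e_0=1$ and $e_k=1+ke_{k-1}$, so $e_k=k!\sum_{i\le k}1/i!\le3\,k!$.

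Consider any cover as in the statement. Its largest ball has radius at least $r$. If this ball meets $A_i$, then the tripled ball contains $A_i$. If it does not, the other balls, at most $k-1$ in number, cover all but at most $M$ data of $A_i$, and the induction hypothesis applies. ■

**Lemma 2** *There is $C_1=C_1(c,m)$ such that, for every data set and every level $\ell$, some $F\in[0,\infty)^n$ with $\|F\|_1\le C_1$ satisfies $\nu_{s,j}\le F_j$ for all $j$ and all clusters of level $\ell$.*

**Proof of Lemma 2:** Apply Lemma 1 to the whole data set with $k=c-1$ and $M=2^\ell-1$. The resulting partition does not depend on any prototypes.

Let cluster $s$ of $\mathbf p$ have level $\ell$. For each $t$ with $\Delta_t=\|p_t-p_s\|>0$, take the ball of radius $\Delta_t/6$ about $p_t$. A datum outside all these balls satisfies $\|x_j-p_s\|\le7\|x_j-p_t\|$ for every $t$. Thus $w_{s,j}\ge\omega$, by (4) if $x_j\ne p_s$ and directly otherwise. Since $W_s<2^\ell\omega$, there are at most $M$ such data. By Lemma 1, for every piece $A$ there is then a $\Delta>0$ with

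$$\Delta/2\le\|x_j-p_s\|\le3\Delta/2\qquad(j\in A). \tag{9}$$

*Exceptional data.* There are none if $\ell=0$. For $\ell\ge1$ put $F_j=2^{1-\ell}/\omega$, which is at least $1/W_s$ and hence at least $\nu_{s,j}$. These entries sum to at most $6(c-1)!/\omega$.

*A piece $A$.* We use the sensitivity argument of [12]. Let $z=2q$ and $S(\mathbf p)=\sum_{l\in A}\delta_l^z$. Choose $\mathbf p^*$ minimizing $S$, with value $S^*$ and nearest distances $\delta_l^*$. Divide $A$ into at most $c$ cells according to a nearest prototype of $\mathbf p^*$, and let $n_j$ be the cardinality of the cell of $j$.

For $l$ in the cell of $j$ we have $\delta_j\le\delta_j^*+\delta_l^*+\delta_l$. Take $z$-th powers, average over $l$, and use $S^*\le S(\mathbf p)$. This gives

$$\delta_j^z\le\sigma_jS(\mathbf p),\qquad\sigma_j=3^{z-1}\Big(\frac{(\delta_j^*)^z}{S^*}+\frac2{n_j}\Big),$$

with $0/0$ read as $0$. The $\sigma_j$ do not depend on $\mathbf p$, and their sum over $A$ is at most $3^{z-1}(1+2c)$. By (4) and (9),

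$$w_{s,j}\le(\Delta/2)^{-z}\sigma_jS(\mathbf p),\qquad W_s\ge c^{-m}(3\Delta/2)^{-z}S(\mathbf p).$$

So we may put $F_j=c^m3^z\sigma_j$ on $A$. As there are at most $(c-1)!$ pieces, $\|F\|_1$ is bounded in terms of $c$ and $m$. ■

We also use two published results.

- **(i)** A family of subsets of a Euclidean space that is defined by one first-order formula over the ordered real field with exponentiation, with finitely many real parameters, has finite VC dimension [17, 13].
- **(ii)** Suppose a class of functions is bounded in absolute value by a function $f$, and its subgraphs have finite VC dimension $V$. Let $0<\varepsilon<1$, and let $\mu$ be a finitely supported probability measure with $\int f\,d\mu>0$. Then the class can be covered by a number of $L^1(\mu)$-balls of radius $\varepsilon\int f\,d\mu$ that is bounded in terms of $V$ and $\varepsilon$ [16, Theorem 2.6.7].

**Proof of Theorem 2:** Let $\mathcal S$ be a nonempty finite set of profiles of level $\ell$ with pairwise distances greater than $\kappa/2$. It suffices to bound $|\mathcal S|$ in terms of $c,m,\kappa$, because the balls of radius $\kappa/2$ about a maximal such set then provide the classes. By relabelling, we may assume that each profile belongs to cluster $1$ of its prototypes.

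Take $F$ from Lemma 2, and choose $\eta>0$ with

$$e^{2q\eta}-1+c\,\eta\,C_1\le\kappa/16.$$

Let $\Pi$ be a $k\times D$ matrix with independent $N(0,1/k)$ entries. For a nonzero vector $x$, the ratio $\|\Pi x\|^2/\|x\|^2$ has the distribution $\chi_k^2/k$. We choose $k$, depending only on $\eta$, so that this ratio lies in $[e^{-\eta},e^\eta]$ with probability at least $1-\eta$.

Write $u_1(y;\mathbf r)$ for the first membership of a point $y$ with respect to prototypes $\mathbf r$. For $\nu=\nu_1(\mathbf p)\in\mathcal S$ define

$$\tilde\nu_j=\min\big(F_j,\ u_1(\Pi x_j;\Pi\mathbf p)^m/W_1(\mathbf p)\big).$$

With probability at least $1-c\eta$, all $c$ squared distances of $x_j$ are preserved up to factors $e^{\pm\eta}$. In that event $|\tilde\nu_j-\nu_j|\le(e^{2q\eta}-1)\nu_j$. This follows from (4) and $\nu_j\le F_j$ if $G_j>0$, and the memberships are unchanged if $G_j=0$. In every event $|\tilde\nu_j-\nu_j|\le F_j$. Hence the expectation of $\|\tilde\nu-\nu\|_1$ is at most $\kappa/16$.

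By Markov's inequality and averaging over $\mathcal S$, some $\Pi$ satisfies $\|\tilde\nu-\nu\|_1\le\kappa/8$ for at least half of the $\nu\in\mathcal S$. The corresponding vectors $\tilde\nu$ have pairwise distances greater than $\kappa/4$.

These vectors are the values at the points $(\Pi x_j,F_j)$ of functions on $\mathbb R^k\times[0,\infty)$ of the form

$$(y,f)\mapsto\min\big(f,\ \lambda\,u_1(y;\mathbf r)^m\big),\qquad\lambda>0,\quad\mathbf r\in(\mathbb R^k)^c .$$

This class depends only on $k,c,m$ and is bounded by the coordinate $f$. By (i), its subgraphs have finite VC dimension. Apply (ii) with the uniform measure on the $n$ points and $\varepsilon=\kappa/(8C_1)$. The vectors $\tilde\nu$ are then covered by a bounded number of $\|\cdot\|_1$-balls of radius $\kappa/8$. Each ball contains at most one of the separated vectors, which bounds $|\mathcal S|$. ■

The last lemma deals with very small clusters. If two of them have similar profiles but very different sizes, their displacement is negligible compared with that of the other prototypes.

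**Lemma 3** *Let $0<u_0\le1/9$ and $\Lambda=2(100\,c^{m-1})^q$, and assume $u_0<1/c$. Let $\mathbf p$ and $\mathbf p'=\mathbf p+\xi$ be fixed points with $\rho(\mathbf p)\le1$. Suppose that for some $s$*

$$\Lambda W_s\le W'_s\le u_0^m,\qquad\|\nu_s-\nu'_s\|_1\le1/100 .$$

*Then $(W_s+W'_s)\|\xi_s\|^2\le384\,c^mu_0\,\|\xi\|_W^2$.*

**Proof of Lemma 3:** All memberships in cluster $s$ are at most $u_0<1/c$, for both fixed points. Hence no datum lies on $p_s$ or $p'_s$, and $w_{s,j}=0$ whenever $G_j=0$. We may assume $\xi_s\ne0$.

Let $\varphi_j$ be the angle between $x_j-p_s$ and $\xi_s$. Apply $\rho(\mathbf p)\le1$ to the displacement that moves only $p_s$, by $\xi_s/\|\xi_s\|$. This gives

$$2q\sum_j\nu_{s,j}(1-u_{s,j})\cos^2\varphi_j\le1,\qquad\text{so}\qquad\sum_j\nu_{s,j}\cos^2\varphi_j\le\frac9{16}.$$

Data within distance $\|\xi_s\|/4$ of $p'_s$ have $\cos^2\varphi_j\ge15/16$. Their $\nu_s$-mass is therefore at most $0.6$, and their $\nu'_s$-mass is at most $0.61$. The data with $\nu'_{s,j}<\nu_{s,j}/2$ have $\nu'_s$-mass at most $0.01$. Consequently the set

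$$A=\{j:\ \|x_j-p'_s\|>\|\xi_s\|/4,\ \ \nu'_{s,j}\ge\nu_{s,j}/2\}$$

has $\nu'_s$-mass at least $1/3$.

For $j\in A$ we have $\|\xi_s\|^2\le16d'_{s,j}$, $d_{s,j}\le25d'_{s,j}$ and $w'_{s,j}\ge\Lambda w_{s,j}/2$. By (4) and (3),

$$G'_j=d'_{s,j}(w'_{s,j})^{1/q}\ge4c^{m-1}G_j\ge4\delta_j^2 .$$

Let $p_t$ be a prototype of $\mathbf p$ nearest to $x_j$. Then $w_{t,j}\ge c^{-m}$ and

$$\|\xi_t\|\ge\|x_j-p'_t\|-\delta_j\ge\tfrac12\sqrt{G'_j},$$

so $G'_j\le4c^mw_{t,j}\|\xi_t\|^2$. Summing over $A$, we obtain

$$\tfrac13W'_s\|\xi_s\|^2\le16\sum_{j\in A}w'_{s,j}d'_{s,j}=16\sum_{j\in A}u'_{s,j}G'_j\le64\,c^mu_0\|\xi\|_W^2 .$$

The claim follows from $W_s+W'_s\le2W'_s$. ■

**Proof of Theorem 3:** With $\gamma=1-\alpha$, put

$$\kappa=\frac{\gamma^2}{100q},\qquad u_0=\frac\kappa{384\,c^{m+1}},\qquad\omega_0=\min(\omega,u_0^m).$$

Choose an integer $T$ with $\kappa(T-1)\ge\log\Lambda$, where $\Lambda$ is as in Lemma 3. Call a cluster *faint* if $W_s<\omega_0$. Faint clusters have level $0$.

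Fix the classes of Theorem 2 for every level. The *label* of a cluster records:

- whether it is faint;
- its level and the class of its profile;
- the integer $k_s=\lfloor\kappa^{-1}\log W_s\rfloor$, reduced modulo $T$ if the cluster is faint.

The label of a fixed point is the list of its $c$ cluster labels.

*The label determines the fixed point.* Let $\mathbf p$ and $\mathbf p'=\mathbf p+\xi$ be $\alpha$-attractive fixed points with the same label. Put

$$H=\sum_s(W_s+W'_s)\|\xi_s\|^2,\qquad Y=\sum_s\|w_s-w'_s\|_1\|\xi_s\|^2 .$$

Apply Theorem 1 at $\mathbf p$ and at $\mathbf p'$, each time with the memberships of the other point, and add. This gives

$$0\ge\frac\gamma2H-\frac{18q}\gamma Y. \tag{10}$$

Consider one index $s$, and assume by symmetry that $W_s\le W'_s$. If $k_s=k'_s$, then $W'_s-W_s\le\kappa W'_s$, and so

$$\|w_s-w'_s\|_1\le W_s\|\nu_s-\nu'_s\|_1+W'_s-W_s\le\kappa(W_s+W'_s).$$

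If $k_s\ne k'_s$, both clusters are faint and $k'_s-k_s\ge T$. Then $W'_s\ge\Lambda W_s$, and Lemma 3 gives

$$\|w_s-w'_s\|_1\|\xi_s\|^2\le(W_s+W'_s)\|\xi_s\|^2\le\kappa H/c .$$

Summing over $s$ yields $Y\le2\kappa H$. By (10), $0\ge(0.5-0.36)\gamma H$. Hence $H=0$ and $\mathbf p=\mathbf p'$.

*Counting the labels.* Implied constants depend only on $c,m,\alpha$. A faint cluster has at most $NT$ possible labels. Any other cluster of a $\theta$-balanced fixed point has size in $[\max(\omega_0,\theta n),\,n]$, so $k_s$ takes $O(1+\log R)$ values. Each value is compatible with at most two levels, and so with at most $2N$ labels.

Finally, (2) implies $\sum_su_{s,j}^m\ge c^{1-m}$. Thus some cluster has size in $[c^{-m}n,\,n]$. It is not faint and has only $O(1)$ possible labels. There are $c$ choices for its index, so the total number of labels is $O((1+\log R)^{c-1})$. ■

## B Proofs concerning the Examples

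**Proof of Theorem 4:** Let $K\ge80c^m$ be a constant, to be fixed below. Let $L$ be the largest integer with $2c^mK^{3L}\le R$. We take $C'$ so large that $L\ge c$.

Place $\mu_i$ data at $z_i=K^{2i}$ for $i=0,\dots,L$. Here $\mu_i=\lfloor nK^{-3i}\rfloor$ for $i\ge1$, and $\mu_0$ brings the total to $n$. Then

$$\tfrac12nK^{-3i}\le\mu_i\le nK^{-3i}\qquad(0\le i\le L).$$

For each choice $0=i_1<i_2<\dots<i_c\le L$, consider the box of prototypes

$$|p_s-z_{i_s}|\le z_{i_s}/4\qquad(s=1,\dots,c).$$

These $\binom L{c-1}$ boxes are disjoint. The prototypes in a box are distinct, so the memberships are continuous there.

Fix a box and an index $s$. Write $i=i_s$, and let $u_s(z_l)$ be the membership of $z_l$ in cluster $s$. Every other prototype is at distance at least $z_i/2$ from $z_i$. So $p_s$ is the nearest one, and

$$W_s\ge c^{-m}\mu_i\ge n/R\ge\theta n. \tag{11}$$

For $l<i$ we have $|z_l-p_1|\le z_l$ and $|z_l-p_s|\ge z_i/2$, which gives $u_s(z_l)^{m-1}\le4K^{-4(i-l)}$. Summing geometric series, we get

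$$\sum_{l<i}\mu_l\,u_s(z_l)^{m-1}\le\frac{16\mu_i}K,\qquad\sum_{l>i}\mu_lz_l\le\frac{4\mu_iz_i}K. \tag{12}$$

By (11) and (12),

$$|\Phi(\mathbf p)_s-z_i|\le20c^mz_i/K\le z_i/4 .$$

Thus $\Phi$ maps the box continuously into itself, and Brouwer's theorem provides a fixed point in it. By (11) this point is $\theta$-balanced.

At the fixed point $|p_s-z_i|\le20c^mz_i/K$, and therefore

$$1-u_s(z_i)\le\eta_K:=c\,(40c^m/K)^{2/(m-1)}.$$

Inserting this bound, (11) and (12) in the definition of $a_s$ gives

$$a_s\le2q\,c^m\,(20/K+2\eta_K).$$

We now fix $K$, depending only on $c,m,\alpha$, so large that $\|a\|_2\le\alpha$. Since $L=\log R/(3\log K)+O(1)$, the number $\binom L{c-1}$ has the required order. ■

**Proof of Observation 3:**

(a) Let the data be the unit vectors of $\mathbb R^n$. Take any labelled partition into $c$ nonempty parts, of sizes $n_s$, and put the prototypes at the means. A datum in part $s$ has squared distance $1-1/n_s$ from $p_s$, and squared distance $1+1/n_t$ from each other $p_t$. All assignments are strict, so the HCM map is constant near this fixed point. There are at least $c^{n-c}$ such partitions.

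(b) The prototypes move independently, with weights $(1+d_{s,j}/\eta_s)^{-q}$. Let all distances between the data tend to infinity. Since $2q>1$, the update of one prototype converges to the constant $x_j$ on the unit ball about $x_j$, uniformly and together with its derivative. So it is eventually a contraction of this ball with constant at most $\alpha$. Each of the $c$ prototypes may choose any of the $n$ balls.

(c) Let the $n$-gon be inscribed in the unit circle. A global minimum exists, because projecting the prototypes onto the convex hull of the data does not increase $J$.

The tuple $\mathbf p=0$ is a fixed point with $u_{s,j}=1/c$, $G_j=c^{1-m}$ and $W_s=nc^{-m}$. We have $\sum_j\langle x_j,\xi_s\rangle^2=\frac n2\|\xi_s\|^2$, so $Q(\xi)=q\|\xi\|_W^2$ whenever $\sum_s\xi_s=0$. Near $0$ the function $J$ is smooth, with $\nabla_{p_s}J=2W_s(p_s-\Phi(\mathbf p)_s)$. By the proof of Observation 1, its Hessian form at $0$ is $2(\|\xi\|_W^2-Q(\xi))$. As $q>1$, this form takes negative values.

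Hence every global minimum has a nonzero prototype. Its $n$ rotations are then distinct global minima. ■
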